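# Reconstructibility at every coupling strength in networks of superlinearly damped units

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear networks, thresholding equal-time correlations is guaranteed to find the undirected topology when coupling is weak, but it can fail when coupling is strong. Nonlinear networks have been expected to be no easier. Here we prove that a broad class of them is reconstructible at every coupling strength, link directions included. We consider units with independent white noise and a restoring force growing like $|x|^a$, $a>1$, such as bistable elements and Stuart–Landau oscillators. Each unit receives a bounded number of additive, smooth, Lipschitz inputs. One tail ratio of the equal-time distribution of two units then isolates their direct interaction, divided by the noise intensity of the receiver. It gives the weights of diffusive coupling for every $a>1$ and the entire coupling function for $a>2$. The result allows feedback, any number of hidden units of the same class, arbitrary initial states and bounded time-dependent driving. The number of snapshots needed is logarithmic in the number of observed units, with a very large prefactor. For linear units no such result is possible.

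## Introduction

Which units of a network act directly on which others? With finely resolved time series, this question can be approached through time derivatives or lagged covariances [1,2]. With external control, it can be approached through responses to driving [3]. Often, however, only simultaneous observations of some of the units are available, and links are inferred by thresholding a pairwise measure of dependence.

Lünsmann, Kirst and Timme [4] analyzed this procedure for linear, diffusively coupled networks. They showed that common causes and relays can defeat every threshold, and that these errors vanish at sufficiently weak coupling. They expected nonlinear dynamics to be no easier, even with other dependence measures, and called for model-independent methods for nonlinear and non-stationary systems. Indirect dependence is known to limit pairwise methods for spin and epidemic dynamics as well [5,6].

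Even the joint distribution of all units is hard to invert. Equilibrium Ising networks of bounded degree can be learned at any coupling strength from $O(\log N)$ samples [7], but directed networks generally have no explicit stationary distribution [8]. For linear diffusions, the covariance determines the drift if the noise is known and the graph is known and free of reciprocal links [9]. Non-Gaussian noise can supply further information [10]. For nonlinear diffusions, Schwank and Drton identify the drift when the graph is known and acyclic [11], or known and free of reciprocal links under a concavity condition on the density [12]. They ask whether knowledge of the graph can be relaxed. Can equal-time data reveal an unknown, directed, strongly coupled network? And can they do so one pair at a time?

Here we show that both are possible for additively coupled, superlinearly damped units of bounded in-degree. The information lies in rare, large excursions of the receiving unit. These are so brief that only direct inputs affect their probability to leading order. Extremes have been used before to find causal order in acyclic linear models with heavy-tailed noise [13]. In our setting the noise is Gaussian, feedback is unrestricted, and the tails give the direct coupling functions themselves. The proof uses the large-deviation picture of rare events as time-reversed relaxations [14,15], an exact control representation of probabilities [16,17], and a comparison of paths in the spirit of [18].

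## Model and Methods

Consider $N$ units with states $x_k\in\mathbb R^d$ and dynamics

$$
\mathrm dx_k=\Big[f_k(x_k)+\sum_{l\ne k}h_{kl}(x_l)+s_k(t)\Big]\mathrm dt+\sqrt{2D_k}\,\mathrm dW_k . \tag{1}
$$

The $W_k$ are independent Brownian motions. Unit $l$ acts directly on unit $k$ if $h_{kl}\not\equiv0$. The initial state and the external signals $s_k$ may be deterministic, or random and jointly independent of the noise. In particular, units may share a common signal.

Write $\langle z\rangle=(1+|z|^2)^{1/2}$. We fix $a>1$ and $K\ge1$ and assume the following for all units, observed or not.

**(H1) Superlinear damping.** The field $f_k$ is $C^2$, with $|\nabla^nf_k(z)|\le K\langle z\rangle^{a-n}$ for $n=0,1,2$, and

$$
\xi\cdot\nabla f_k(z)\,\xi\le\big(K-|z|^{a-1}/K\big)|\xi|^2\qquad\text{for all }z,\xi .
$$

Moreover, $f_k=-\nabla U_k+r_k$ with $U_k\in C^2$, $U_k(0)=0$, $r_k\cdot\nabla U_k=0$, $|r_k(0)|\le K$ and $|\nabla r_k|\le K$. For $d=1$ this decomposition always exists, with $r_k=0$.

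**(H2) Bounded input.** For each $k$, at most $K$ of the functions $h_{kl}:\mathbb R^d\to\mathbb R^d$ are nonzero. They are $C^2$, with $h_{kl}(0)=0$ and $|\nabla h_{kl}|,|\nabla^2h_{kl}|\le K$.

**(H3) Noise and driving.** We have $1/K\le D_k\le K$, and $s_k$ is measurable with $|s_k|\le K$.

Since $K$ is arbitrary, the coupling need not be weak. Out-degrees are unrestricted. The class contains the model of [4] with any cubic correction $\varepsilon>0$,

$$
\dot x_i=-x_i-\varepsilon x_i^3+\alpha\sum_jA_{ij}(x_j-x_i)+\gamma\dot W_i . \tag{2}
$$

Here $a=3$, $D_i=\gamma^2/2$ and $h_{ij}(y)=\alpha A_{ij}y$, with the terms $-\alpha A_{ij}x_i$ absorbed into $f_i$. We call coupling of this form *diffusive*. Its weights may have either sign. Other examples with $a=3$ are bistable units, $f(z)=z-z^3$, and Stuart–Landau oscillators, $f_k(z)=(1+\mathrm i\Omega_k)z-|z|^2z$ on $\mathbb C=\mathbb R^2$. The force $-z-\varepsilon\langle z\rangle^{a-1}z$ realizes any exponent $a>1$.

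Our only observable is a histogram of two units at one time $t\ge1$. For $w\in\mathbb R^d$ with $R=|w|\ge2$, let

$$
p_{ij}(w,y)=\mathbb P\big(|x_i(t)-w|\le\eta,\ |x_j(t)-y|\le\eta\big),\qquad \eta=R^{-a}. \tag{3}
$$

We call the event in (3) the *cell* $(w,y)$. Finally, set

$$
\nu=\max\Big\{3-a,\ \frac{a+1}{2a-1}\Big\},\qquad \beta=1+\frac1a,\qquad \ell=R^{\nu/(a+1)} . \tag{4}
$$

For all $a>1$ we have $2/a\le\nu<\beta<2$. Furthermore, $\nu<1$ exactly when $a>2$.

## Results

### Limits of reconstructibility for linear units.

Two elementary examples show what cannot be done when $\varepsilon=0$ in (2). In both, the stationary distribution is a centered Gaussian.

First, a directed ring of three units has a normal graph Laplacian $L$. Its covariance is therefore $\gamma^2[2\,\mathbb 1+\alpha(L+L^{\mathsf T})]^{-1}$. Reversing every link leaves the stationary distribution unchanged.

Second, two unlinked units driven by one hidden unit have equal variances and correlation $\alpha^2/(\alpha^2+\alpha+2)$ [4]. Two reciprocally linked units with coupling $\alpha'$ have correlation $\alpha'/(1+\alpha')$. For $\alpha'=\alpha^2/(\alpha+2)$ and a suitable noise strength, the two pairs have the same distribution.

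Thus, for linear units, no function of the equal-time distribution always finds link directions. With hidden units and unknown parameters, none always decides whether a link exists.

### Pair distributions expose direct interactions.

Superlinear damping removes both obstructions.

**Theorem 1.** *Assume (H1)–(H3). There is a constant $C=C(a,d,K)$ such that for all $i\ne j$, $t\ge1$, $R=|w|\ge2$ and $|y|,|y'|\le\ell$,*

$$
\left|\,\log\frac{p_{ij}(w,y)}{p_{ij}(w,y')}-\frac{w\cdot\big(h_{ij}(y)-h_{ij}(y')\big)}{D_i}\right|\le CR^{\nu}, \tag{5}
$$

*and $p_{ij}(w,y)\ge\exp(-CR^{a+1})$. The constant does not otherwise depend on the network size, the topology, the initial state or the external signals.*

The intrinsic dynamics, the reverse link $h_{ji}$, and all common causes and relays enter only the error term.

The mechanism is easy to describe informally. A scalar unit with constant input $u$ has stationary density proportional to $\exp[(-U(x)+ux)/D]$. Changing $u$ by $\delta u$ thus changes the log-probability of $x\approx R$ by about $R\,\delta u/D$. In a network the input is not constant. Under superlinear damping, however, most of the ascent to $R$ takes a time of order $R^{1-a}$, so the unit effectively samples its input at one instant. A late change in $x_j$ alters this input at once through a direct link, but has no time to act through another unit. The Appendix gives the proof.

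### Universal reconstructibility by thresholding.

Fix a unit vector $\hat n$ and define the directed dependence measure

$$
M_{ij}(R)=\frac1{R\ell}\,\log\frac{p_{ij}(R\hat n,\ell\hat n)}{p_{ij}(R\hat n,0)} . \tag{6}
$$

Dividing (5) by $R\ell$ gives the following.

**Corollary 1.** *Assume (H1)–(H3) with any $a>1$, and let the coupling be diffusive. Then*

$$
\Big|M_{ij}(R)-\frac{\alpha A_{ij}}{D_i}\Big|\le CR^{-\kappa},\qquad \kappa=1-\frac{\nu}{\beta}>0 . \tag{7}
$$

*If all links satisfy $|\alpha A_{ij}|/D_i>2\epsilon$ and $CR^{-\kappa}\le\epsilon$, then $|M_{ij}(R)|>\epsilon$ holds exactly when $j$ acts directly on $i$.*

Consider model (2) with $A_{ij}\in\{0,1\}$, any $\alpha,\gamma,\varepsilon>0$ and a given maximal in-degree. A single amplitude $R$ and a single threshold then reconstruct all such networks, of all sizes. The transition to reconstructibility, reached in [4] by decreasing the coupling, is reached here by increasing the amplitude at which the data are examined.

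### Reconstruction without a coupling model.

For $a>2$ the error in (5) is $o(R)$, so $y$ can be held fixed.

**Corollary 2.** *Assume (H1)–(H3) with $a>2$. For every unit vector $\hat n$ and every $|y|\le\ell$,*

$$
\frac1R\log\frac{p_{ij}(R\hat n,y)}{p_{ij}(R\hat n,0)}=\frac{\hat n\cdot h_{ij}(y)}{D_i}+O(R^{\nu-1}). \tag{8}
$$

*Since $\ell\to\infty$ as $R\to\infty$, the distribution of $(x_i,x_j)$ at any one time $t\ge1$ determines both $h_{ij}/D_i$ and $h_{ji}/D_j$ on all of $\mathbb R^d$.*

No parametric form is assumed for $f_i$ or $h_{ij}$. The coupling may saturate, oscillate or have compact support, and it may differ from link to link. Some normalization is unavoidable, because rescaling time multiplies all $h_{ij}$ and $D_i$ by a common factor and preserves stationary distributions.

### How many snapshots are needed?

Suppose $N_o\ge2$ of the units are recorded in $n$ snapshots at fixed times $t\ge1$. The snapshots may come from independent runs, or from one run at times at least one apart. We replace the probabilities in (6) and (8) by relative frequencies. This uses neither the times nor the order of the snapshots.

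**Theorem 2.** *Assume (H1)–(H3), and let $\epsilon,\delta\in(0,1)$ and $y_{\max}\ge1$. There are $R$ and $C'$, depending only on $(a,d,K,\epsilon,y_{\max})$, such that for*

$$
n\ge C'\log(N_o/\delta)
$$

*the following holds with probability at least $1-\delta$, for all observed pairs at once.*

1. *For diffusive coupling, the empirical measure (6) is within $\epsilon$ of $\alpha A_{ij}/D_i$.*
2. *For $a>2$, the empirical version of (8) on a fixed finite grid gives $h_{ij}(y)/D_i$ within $\epsilon$ for all $|y|\le y_{\max}$.*

For fixed parameters, counting takes $O(nN_o^2)$ operations. No stationarity or mixing assumption is needed, and the number of hidden units does not enter. The constants involve in-degrees but not out-degrees, an asymmetry also seen numerically for correlation thresholding [4].

## Conclusions

We have shown that, under (H1)–(H3), equal-time pair distributions determine directed diffusive couplings for all $a>1$ and entire coupling functions for $a>2$, in units of the receiver's noise intensity. Strong coupling, feedback, hidden units and bounded non-stationary driving do not prevent this. For diffusive coupling the condition $a>1$ is sharp, since reconstruction is impossible in general for linear units. Linearizing around an operating point therefore discards information that suffices to separate direct from indirect influence.

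The result concerns identifiability and scaling with network size. It does not provide a practical estimator: our bound on $C'$ is exponential in $R^{a+1}$, and the model must remain valid at large amplitudes. We also make no claim about correlated noise sources, non-additive interactions, units with linearly damped components, or the pointwise recovery of nonlinear couplings for $a\le2$. It remains open how much of the same information can be extracted from moderate fluctuations.

## Appendix

The proof of Theorem 1 has four steps.

1. We express $-\log p_{ij}$ as the least cost of steering the network into a cell (Section A).
2. We bound this cost from above (Section B).
3. We deduce that an optimal control spends almost all of its cost on the ascent of unit $i$ (Section C).
4. We exchange the path of unit $j$ while keeping the paths of $i$ and its other inputs fixed (Section D). The large, network-dependent part of the cost cancels in this comparison.

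### A. Controlled dynamics

Positive constants $c,C$, and those implied by $\lesssim$ and $O(\cdot)$, depend only on $(a,d,K)$. We fix $i\neq j$ and $w$, and write $p(y)=p_{ij}(w,y)$. The total input to unit $k$ is $u_k=\sum_lh_{kl}(x_l)+s_k$. A dot over an Itô process denotes its drift.

It suffices to treat $t=1$ with a deterministic initial state and deterministic signals. Indeed, condition on the signals and on the state at time $t-1$. The assertions are linear inequalities in $p(y)$ and $p(y')$, so they survive averaging.

Integrating (H1) along a segment, and using $\int_0^1|z'+\lambda(z-z')|^{a-1}\mathrm d\lambda\ge c|z-z'|^{a-1}$, gives

$$
(f_k(z)-f_k(z'))\cdot(z-z')\le K|z-z'|^2-c|z-z'|^{a+1}. \tag{9}
$$

Since $r_k$ grows at most linearly, each of the fields $F=-f_k$, $F=\nabla U_k$ and $F=\nabla U_k+r_k$ satisfies

$$
z\cdot F(z)\ge c\langle z\rangle^{a+1}-C,\qquad |F(z)|\lesssim\langle z\rangle^a . \tag{10}
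$$

Also $|U_k(z)|\lesssim\langle z\rangle^{a+1}$ and $|\Delta U_k(z)|\lesssim\langle z\rangle^{a-1}$.

#### 1. Probabilities as costs

A *controlled system* is a solution of (1) on $[0,1]$, driven by Brownian motions $B_k$ on some filtered probability space, with progressively measurable forces $v_k$ added to the drifts. Its cost, required to be finite, is

$$
\mathcal J=\sum_k\frac{\|v_k\|^2}{4D_k},\qquad \|g\|^2=\mathbb E\int_0^1|g|^2\,\mathrm dt .
$$

We use two known facts [16,17]. The law of a Brownian motion with an added drift $g$ has relative entropy at most $\|g\|^2/2$ with respect to Wiener measure. Conversely, every law of finite relative entropy is realized by a drift attaining equality.

The noise in (1) is additive, and the drift is locally Lipschitz and one-sided Lipschitz. Hence the solution is a continuous function of the driving path. Among laws supported on an event, the conditioned Wiener measure has the least relative entropy, namely minus the log-probability of the event. Therefore

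$$
-\log p(y)=\min\{\mathcal J:\ x(1)\text{ lies in the cell }(w,y)\text{ almost surely}\}. \tag{11}
$$

In particular, the existence of one such control implies $p(y)>0$.

#### 2. Forgetting the initial state

Let $\theta=(a+1)/(2a)\in(\tfrac12,1)$. Let $\omega$ be the increasing $C^1$ bijection of $[0,1]$ with

$$
\dot\omega=c_a[\omega(1-\omega)]^\theta,\qquad c_a=\int_0^1[\lambda(1-\lambda)]^{-\theta}\mathrm d\lambda . \tag{12}
$$

Define

$$
\|g\|_\omega^2=\mathbb E\int_0^1\omega|g|^2\mathrm dt,\qquad 
\mathcal E(z)=\sup_t\,\omega(t)\,\mathbb E\langle z(t)\rangle^{a+1}+\|\langle z\rangle^a\|_\omega^2 .
$$

Then $\mathcal E(z)\ge1$, and Hölder's inequality gives $\|z\|_\omega^2\le\mathcal E(z)^{1/a}$.

**Lemma 1.** *Let $\mathrm dz=(f_k(z)+g)\mathrm dt+\sqrt{2D_k}\,\mathrm dB_k$ with $\|g\|<\infty$ and any deterministic initial value. Then $\mathcal E(z)\lesssim1+\|g\|_\omega^2$. For any set $\Gamma$ of units in a controlled system,*

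$$
\max_{k\in\Gamma}\mathcal E(x_k)\lesssim1+\max_{k\in\Gamma}\|v_k\|^2+\max_{k\notin\Gamma}\|x_k\|_\omega^2 . \tag{13}
$$

*This also holds if the units outside $\Gamma$ follow prescribed adapted paths with $\|x_k\|<\infty$.*

*Proof.* By (10) and Young's inequality, the drift of $\langle z\rangle^{a+1}$ is at most $-c\langle z\rangle^{2a}+C(1+|g|^2)$. A stopping argument gives

$$
\sup_t\mathbb E\langle z(t)\rangle^{a+1}+\|\langle z\rangle^a\|^2<\infty .
$$

The same argument for $\sum_{k\in\Gamma}\langle x_k\rangle^{a+1}$ gives finiteness for the units in $\Gamma$, because their inputs grow at most linearly.

By (12), $\dot\omega\langle z\rangle^{a+1}\le c_a(\omega\langle z\rangle^{2a})^\theta\le\frac c2\omega\langle z\rangle^{2a}+C$. Itô's formula for $\omega\langle z\rangle^{a+1}$, with $\omega(0)=0$, now yields the first claim.

Apply it to each $k\in\Gamma$ with $g=u_k+v_k$. If $m$ is the left side of (13), then (H2) gives $\|u_k\|_\omega^2\lesssim1+m^{1/a}+\max_{l\notin\Gamma}\|x_l\|_\omega^2$. The term $m^{1/a}$ can be absorbed since $a>1$. ∎

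The finiteness shown in this proof makes all stochastic integrals below true martingales.

### B. The cost of reaching a cell

#### 1. Steering one unit

Let $t_0\in[\frac14,\frac12]$. Consider Brownian motion with diffusion constant $D_k$, started from $0$ at time $t_0$ and conditioned to end in the ball of radius $\eta$ at time $1$. Its Doob transform realizes it as an adapted process

$$
\mathrm d\zeta=q\,\mathrm dt+\sqrt{2D_k}\,\mathrm dB_k,\qquad\zeta(t_0)=0,\quad|\zeta(1)|\le\eta .
$$

The conditioning event is symmetric and has probability at least $c\eta^d$. Given its endpoint, $\zeta$ is a Brownian bridge. Hence, for each fixed $\lambda\ge1$,

$$
\mathbb E\zeta=\mathbb Eq=0,\qquad\mathbb E\int_{t_0}^1|q|^2\mathrm dt\lesssim\log R,\qquad\mathbb E|\zeta(t)|^\lambda\le C_\lambda(1-t+\eta^2)^{\lambda/2}. \tag{14}
$$

Suppose unit $j$ is at $z_0$ at time $t_0$, and let $|y|\le\ell$. Put $\tau=\langle y\rangle^{1-a}/4$. Let $\psi$ be piecewise linear through the points $(t_0,z_0)$, $(\frac34,0)$, $(1-\tau,0)$ and $(1,y)$. We call $z=\psi+\zeta$ the *steering path to $y$*. It ends within $\eta$ of $y$.

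Since $|y|^2/\tau+\tau|y|^{2a}\lesssim\langle y\rangle^{a+1}\lesssim R^\nu$, it satisfies

$$
\sup_{t\ge t_0}\mathbb E\langle z(t)\rangle^{a+1}+\mathbb E\int_{t_0}^1\big(|\dot z|^2+\langle z\rangle^{2a}\big)\mathrm dt\lesssim\mathbb E\langle z_0\rangle^{2a}+R^\nu . \tag{15}
$$

#### 2. The ascent of the receiving unit

**Lemma 2.** *For $|y|\le\ell$, we have $-\log p(y)\le U_i(w)/D_i+CR^\beta$.*

*Proof.* Solve $\dot\phi=\nabla U_i(\phi)+r_i(\phi)$ backward from $\phi(1)=w$, and put $\Phi=\langle\phi\rangle$. By (10), $\dot\Phi\ge c\Phi^a-C$. Comparison gives $\Phi(t)\lesssim(1-t+R^{1-a})^{-1/(a-1)}$ on $[0,1]$. Consequently,

$$
\int_0^1\Phi^a\mathrm dt\lesssim R,\qquad\int_0^1\Phi^2\mathrm dt\lesssim R^{\max(1,3-a)}\le R^\beta,\qquad1-t+\eta^2\lesssim\Phi^{1-a}. \tag{16}
$$

For the uncontrolled network, (13) gives $\max_k\mathcal E(x_k)\lesssim1$. So there is a deterministic $t_0\in[\frac14,\frac12]$ with $\mathbb E\langle x_i(t_0)\rangle^{2a}+\mathbb E\langle x_j(t_0)\rangle^{2a}\lesssim1$.

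Use no control before $t_0$. Afterwards, let $x_j$ follow the steering path to $y$, and let $x_i=\phi+\chi+\zeta$. Here $\zeta$ is built from $B_i$. The correction $\chi$ goes linearly from $x_i(t_0)-\phi(t_0)$ to $0$ at time $\frac34$ and then stays zero. All other units remain uncontrolled. The equations of $i$ and $j$ define $v_i$ and $v_j$, and the system ends in the cell.

By (14)–(16), $\|x_i\|_\omega^2\lesssim R^\beta$ and $\mathcal E(x_j)\lesssim R^\nu$. Then (13) gives $\mathcal E(x_k)\lesssim R^\beta$ for all $k\ne i$. It follows that

$$
\|u_i\|_\omega^2+\|u_j\|_\omega^2\lesssim R^\beta,\qquad\mathbb E|u_i(t)|\lesssim R^{\beta/(a+1)}=R^{1/a}\quad(t\ge\tfrac14).
$$

Thus the cost of $v_j$, and that of $v_i$ before time $\frac34$, are $O(R^\beta)$. After time $\frac34$,

$$
v_i=2\nabla U_i(\phi)+\rho,\qquad\rho=q-u_i-\big[f_i(\phi+\zeta)-f_i(\phi)\big].
$$

We estimate the bracket by Taylor's theorem, using (H1), (14), (16) and the inequality $\langle z+z'\rangle^\lambda\le C_\lambda\langle z\rangle^\lambda\langle z'\rangle^{|\lambda|}$ for real $\lambda$. Its linear term has mean zero, so its mean is $O(\Phi^{a-2}\Phi^{1-a})=O(1)$. Its mean square is $O(\Phi^{2a-2}\Phi^{1-a})=O(\Phi^{a-1})$.

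Therefore $|\mathbb E\rho|\lesssim R^{1/a}$ and $\mathbb E\int_{3/4}^1|\rho|^2\mathrm dt\lesssim R^\beta$. Since $\phi$ is deterministic,

$$
\frac14\,\mathbb E\int_{3/4}^1|v_i|^2\mathrm dt\le\int_{3/4}^1|\nabla U_i(\phi)|^2\mathrm dt+CR^{1/a}\int_0^1\Phi^a\mathrm dt+CR^\beta .
$$

Because $r_i\cdot\nabla U_i=0$, the first integral on the right equals $U_i(w)-U_i(\phi(\frac34))\le U_i(w)+C$. Equations (16) and (11) complete the proof. ∎

Lemma 2 already gives the bound $p(y)\ge\exp(-CR^{a+1})$ in Theorem 1.

### C. Structure of an optimal control

Take a controlled system attaining the minimum in (11), with $|y|\le\ell$. Define

$$
I=\sum_lh_{il}(x_l),\qquad b=I-\nabla U_i(x_i),\qquad\sigma=r_i(x_i)+s_i,\qquad e=v_i+2\omega b .
$$

Then $\dot x_i=b+\sigma+v_i$, or equivalently

$$
\dot x_i=-b+g,\qquad g=2(1-\omega)b+\sigma+e . \tag{17}
$$

Introduce the finite quantities

$$
S=1+\|e\|^2+\mathbb E\int_0^1\omega(1-\omega)|b|^2\mathrm dt+\sum_{k\ne i}\|v_k\|^2,
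$$

$$
X=\|\langle x_i\rangle\|_\omega^2,\qquad m=\max_{k\ne i}\mathcal E(x_k).
$$

The quantity $S$ measures the departure from a time-reversed relaxation of unit $i$ in an otherwise uncontrolled network.

**Lemma 3.** *We have $S+\|g\|_\omega^2\lesssim R^\beta$ and $X+\|u_j\|_\omega^2\lesssim R^\nu$.*

*Proof.* Itô's formula gives

$$
\dot I=\sum_l\big[\nabla h_{il}(x_l)\,(f_l(x_l)+u_l+v_l)+D_l\,\Delta h_{il}(x_l)\big].
$$

By (H2), the definition of $S$, and (13) for all units except $i$,

$$
m+\|I\|_\omega^2+\|\dot I\|_\omega^2+\|g\|_\omega^2\lesssim S+X. \tag{18}
$$

*Step 1: moments of $x_i$.* For $1\le\lambda<2$, apply Itô's formula to $\omega\langle x_i\rangle^\lambda$, using $\dot x_i=\nabla U_i(x_i)+g-I$. The term containing $\dot\omega$ is nonnegative. So is the second-order term, by convexity. Since $|x_i(1)|\le R+1$, inequality (10) gives

$$
\mathbb E\int_0^1\omega\langle x_i\rangle^{\lambda+a-1}\mathrm dt\lesssim R^\lambda+\mathbb E\int_0^1\omega\langle x_i\rangle^{\lambda-1}|g-I|\,\mathrm dt .
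$$

With $\lambda=1$ we obtain

$$
Z:=\mathbb E\int_0^1\omega\langle x_i\rangle^a\mathrm dt\lesssim R+\sqrt{S+X}. \tag{19}
$$

If $a\ge2$, then $X\le Z^{2/a}$. If $a<2$, the choice $\lambda=3-a$ and Hölder's inequality give $X\lesssim R^{3-a}+X^{1-a/2}\sqrt{S+X}$. In both cases $X\lesssim R^\nu+(S+X)^{1/a}$, and hence

$$
X\lesssim R^\nu+S^{1/a}. \tag{20}
$$

*Step 2: an identity for the cost.* Let $G=U_i(x_i)-x_i\cdot I$. Its gradient with respect to $x_i$ is $-b$. The processes $x_i$ and $I$ have zero covariation, since they are driven by different Brownian motions. Therefore

$$
\mathbb EG(1)=\mathbb E\int_0^1\Big[\dot\omega G-\omega\, b\cdot(b+\sigma+v_i)+\omega D_i\Delta U_i-\omega\, x_i\cdot\dot I\Big]\mathrm dt .
$$

Combining this with $\frac14|v_i|^2=\frac14|e|^2-\omega\, b\cdot v_i-\omega^2|b|^2$ yields

$$
\begin{aligned}
\tfrac14\|v_i\|^2={}&\mathbb EG(1)+\tfrac14\|e\|^2+\mathbb E\int_0^1\omega(1-\omega)|b|^2\mathrm dt\\
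&+\mathbb E\int_0^1\Big[-\dot\omega G+\omega\big(b\cdot\sigma-D_i\Delta U_i+x_i\cdot\dot I\big)\Big]\mathrm dt .
\end{aligned} \tag{21}
$$

*Step 3: the error terms.* On the cell, $U_i(x_i(1))=U_i(w)+O(R^a\eta)=U_i(w)+O(1)$. Thus

$$
\mathbb EG(1)\ge U_i(w)-CR\,m^{1/(a+1)}.
$$

By (10), $\langle x_i\rangle^a\lesssim1+|b|+|I|$, so $|G|\lesssim(1+|b|^2+|I|^2)^\theta$. Equation (12) and Jensen's inequality give

$$
\mathbb E\int_0^1\dot\omega|G|\,\mathrm dt\lesssim(S+X)^\theta .
$$

Finally, orthogonality gives $b\cdot\sigma=I\cdot r_i+b\cdot s_i$. By (18) and Cauchy–Schwarz,

$$
\mathbb E\int_0^1\omega\,\big|b\cdot\sigma-D_i\Delta U_i+x_i\cdot\dot I\big|\,\mathrm dt\lesssim Z+\sqrt{X(S+X)} .
$$

By (18)–(20) and Young's inequality, each of these three errors is at most $\epsilon S+C_\epsilon R^\beta$ for any $\epsilon>0$. Add the costs of the other units to (21) and choose $\epsilon$ small. This gives

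$$
D_i\mathcal J\ge U_i(w)+cS-CR^\beta .
$$

Since $\mathcal J=-\log p(y)$, Lemma 2 implies $S\lesssim R^\beta$. As $\beta/a\le2/a\le\nu$, equation (20) gives $X\lesssim R^\nu$. Then (18) gives $m+\|g\|_\omega^2\lesssim R^\beta$, and $\|u_j\|_\omega^2\lesssim1+X+m^{1/a}\lesssim R^\nu$. ∎

### D. Exchanging the path of the source unit

Keep the optimal system for the cell $(w,y)$, and let $|y'|\le\ell$. We turn it into a controlled system for the cell $(w,y')$. Put

$$
Y=\|v_j\|^2+R^\nu .
$$

#### 1. A new path for unit $j$

Start $z$ at $x_j(0)$ and let it solve $\mathrm dz=(f_j(z)+u_j)\mathrm dt+\sqrt{2D_j}\,\mathrm dB_j$. Here $u_j$ is the input in the *original* system. By Lemmas 1 and 3, there is a deterministic $t_0\in[\frac14,\frac12]$ with $\mathbb E\langle z(t_0)\rangle^{2a}\lesssim R^\nu$.

From $t_0$ on, replace $z$ by the steering path to $y'$. By (15) and Lemma 3, the resulting process satisfies

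$$
\dot z=f_j(z)+u_j+\tilde v,\qquad\|\tilde v\|^2\lesssim R^\nu ,
$$

with $\tilde v=0$ before $t_0$.

The difference $\xi=z-x_j$ is absolutely continuous and starts at zero. By (9),

$$
\frac{\mathrm d}{\mathrm dt}|\xi|^{a+1}\le-c|\xi|^{2a}+C\big(1+|\tilde v|^2+|v_j|^2\big).
$$

Integration and Hölder's inequality give

$$
\|\xi\|^2\lesssim Y^{1/a}. \tag{22}
$$

#### 2. The rest of the network

Let $\Pi$ consist of $i$ and all units other than $j$ that act directly on $i$. By (H2), $|\Pi|\le K+1$. Define a new system $x'$ with the same initial state as follows:

- $x'_j=z$;
- $x'_k=x_k$ for $k\in\Pi$;
- every remaining unit solves its equation with the old $B_k$ and $v_k$, but with inputs computed from $x'$.

For the remaining units, (9) and (H2) give $\frac{\mathrm d}{\mathrm dt}|x_k'-x_k|\le C\max_l|x'_l-x_l|$ almost everywhere. Gronwall's inequality yields

$$
\max_{k\ne j}|x_k'(t)-x_k(t)|\le C\int_0^t|\xi|\,\mathrm dt' .
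$$

Thus all input changes $\delta_k=u_k'-u_k$ obey $\|\delta_k\|\lesssim\|\xi\|$. Since the other inputs of $i$ are unchanged, we have exactly

$$
\delta_i=h_{ij}(z)-h_{ij}(x_j).
$$

The process $x'$ is a controlled system ending in the cell $(w,y')$. Its controls are $v'_j=\tilde v-\delta_j$, $v_k'=v_k-\delta_k$ for $k\in\Pi$, and $v_k'=v_k$ otherwise. At most $K+2$ controls have changed, which is why out-degrees play no role. Expanding the squares and using Lemma 3, we find that its cost $\mathcal J'$ satisfies

$$
\mathcal J'-\mathcal J\le-\frac{\|v_j\|^2}{4D_j}-\frac1{2D_i}\mathbb E\int_0^1v_i\cdot\delta_i\,\mathrm dt+C\big(R^\nu+\|\xi\|^2+R^{\beta/2}\|\xi\|\big). \tag{23}
$$

#### 3. The direct contribution

By (17), $v_i=2\omega\dot x_i+(e-2\omega g)$. Lemma 3 gives $\|e-2\omega g\|\lesssim R^{\beta/2}$. Hence

$$
\mathbb E\int_0^1v_i\cdot\delta_i\,\mathrm dt=2\,\mathbb E\int_0^1\omega\,\dot x_i\cdot\delta_i\,\mathrm dt+O\big(R^{\beta/2}\|\xi\|\big). \tag{24}
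$$

The martingale part of $\delta_i$ involves only $B_j$, so it has zero covariation with $x_i$. The product rule gives

$$
\mathbb E\int_0^1\omega\,\dot x_i\cdot\delta_i\,\mathrm dt=\mathbb E[x_i(1)\cdot\delta_i(1)]-\mathbb E\int_0^1\big(\dot\omega\,x_i\cdot\delta_i+\omega\,x_i\cdot\dot\delta_i\big)\mathrm dt . \tag{25}
$$

Lemmas 1 and 3 give $\mathcal E(x_j)+\mathcal E(z)\lesssim Y$. Itô's formula for $h_{ij}(z)$ and $h_{ij}(x_j)$ then yields $\|\dot\delta_i\|_\omega^2\lesssim Y$. Also $\|\delta_i\|^2\lesssim Y$, and $\dot\omega\lesssim\sqrt\omega$ because $\theta>\frac12$. By Cauchy–Schwarz, the last integral in (25) is $O(\sqrt{XY})=O(R^{\nu/2}Y^{1/2})$.

The endpoints $x_i(1)$, $x_j(1)$ and $z(1)$ lie within $\eta$ of $w$, $y$ and $y'$. Since $\eta(R+\ell)\lesssim1$,

$$
x_i(1)\cdot\delta_i(1)=w\cdot\big(h_{ij}(y')-h_{ij}(y)\big)+O(1). \tag{26}
$$

#### 4. Conclusion

Combining (22)–(26), we obtain

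$$
\begin{aligned}
\mathcal J'-\mathcal J\le{}&-\frac{w\cdot(h_{ij}(y')-h_{ij}(y))}{D_i}-cY\\
&+C\Big(R^\nu+Y^{1/a}+R^{\beta/2}Y^{1/(2a)}+R^{\nu/2}Y^{1/2}\Big).
\end{aligned}
$$

By Young's inequality, the term $-cY$ absorbs the three terms containing powers of $Y$. The remainders are of orders $1$, $R^{(a+1)/(2a-1)}$ and $R^\nu$, all of which are $O(R^\nu)$.

By (11), $\mathcal J=-\log p(y)$ and $\mathcal J'\ge-\log p(y')$. Therefore

$$
\log\frac{p(y)}{p(y')}\le\frac{w\cdot(h_{ij}(y)-h_{ij}(y'))}{D_i}+CR^\nu .
$$

Interchanging $y$ and $y'$ gives the opposite bound. This proves Theorem 1. ∎

### E. Sampling errors

Fix a pair and a cell $(w,y)$ with $|y|\le\ell$, and let $T(y)$ count the snapshots in it. Let $\pi_k(y)$ be the conditional probability that snapshot $k$ falls in the cell, given the signals, all earlier runs, and the history of its own run up to one time unit before the snapshot. This information includes all earlier snapshots.

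Theorem 1 holds for every initial state, so it applies to each $\pi_k$. Consequently the sums $\mu(y)=\sum_k\pi_k(y)$ satisfy the ratio bound (5), and $\mu(y)\ge np_0$ with $p_0=\exp(-CR^{a+1})$.

Successive conditioning gives, for every real $\lambda$,

$$
\mathbb E\exp\big(\lambda T-(\mathrm e^\lambda-1)\mu\big)\le1 .
$$

Markov's inequality with $\lambda=\pm\log2$ shows that $\mu/2\le T\le2\mu$, except with probability at most $2\exp(-np_0/7)$. For a collection of $Q$ cells, take

$$
n\ge7\exp(CR^{a+1})\log(2Q/\delta).
$$

Then, with probability at least $1-\delta$, all counts are positive and their ratios satisfy (5) with error $CR^\nu+\log4$.

For part 1 of Theorem 2, use two cells per ordered pair and choose $R$ with $(CR^\nu+\log4)/(R\ell)\le\epsilon$. This is possible because $\kappa>0$.

For part 2, let $\hat n$ run over the coordinate vectors. Let $y$ run over a finite $\epsilon/(2K^2)$-net of the ball $|y|\le y_{\max}$ that contains $0$. Since $\nu<1$, we can choose $R$ with $\ell\ge y_{\max}$ and $\sqrt d\,(CR^\nu+\log4)/R\le\epsilon/2$. The function $h_{ij}/D_i$ is $K^2$-Lipschitz, so the estimate at the nearest grid point is accurate to $\epsilon$ throughout the ball.

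In both cases $Q$ is at most a constant, depending only on the stated parameters, times $N_o^2$. This proves Theorem 2. ∎
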